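# The Feedback Cost of the Geometric Mean Decomposition and an Iterative Algorithm That Approaches It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This correspondence determines how much feedback a multiple-input-multiple-output (MIMO) transmitter needs to realize the geometric mean decomposition (GMD). We consider $K$ streams sent from $K$ antennas through a unitary precoder, over an isotropic channel of full column rank, at a fixed outage probability. To bring every logarithmic subchannel gain within $\varepsilon\le 1/K$ of the GMD value,
$$J+(K-1)\log^+(T/\varepsilon)+O(K\log K)$$
nats are necessary and sufficient. Here $J$ is an explicit sum over pairs of singular values, and $T$ is the logarithm of the condition number of the channel Gram matrix. For larger losses, a water-filling formula gives the tradeoff between feedback and the weakest gain, up to $K$ times a logarithmic factor. On $K\times K$ i.i.d. Rayleigh channels, a loss that vanishes subexponentially in $K$ has a sharp threshold of about $0.209$ bit per channel coefficient. Using shared randomness and exact arithmetic, an iterative algorithm operates at any rate above this threshold in polynomial time.

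## I. Introduction

A MIMO link with channel state information at both ends can be split into scalar subchannels by the singular value decomposition. These subchannels have unequal gains and call for bit allocation. The GMD [1], [2] instead uses a unitary precoder to give a decision feedback receiver identical gains, so that one constellation and one code serve all streams. Its minimum mean square error (MMSE) version loses no mutual information [3].

Chen and Yang [4] reduced the hardware cost of the GMD by repeatedly averaging adjacent diagonal entries of a triangular factor. Their iteration can start from a QR factorization and never needs the singular vectors of the full channel. This raises a basic implementation question: how much does a GMD precoder actually have to know about the channel? In a frequency division duplex system, that information must be fed back.

Limited feedback theory has mainly treated the quantization of subspaces [5], [6]. For decision feedback receivers, Shenouda and Davidson [7] took the loss in the weakest gain as the distortion and bounded it through Grassmannian packings. When all $K$ transmit dimensions are used, all precoders span the same subspace, and such bounds cannot distinguish between codebooks. Other work quantizes changes in the GMD precoder over time [8] or uses bit loading instead [9]. To our knowledge, the minimum feedback has not been determined.

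This correspondence gives three results for $K$ streams and $K$ transmit antennas.

- **The minimum feedback** for unitary precoders on isotropic channels is found up to a term of order $K$ times a logarithm (Proposition 2). For a small loss $\varepsilon$, the coefficient of $\log(1/\varepsilon)$ is $K-1$. Reproducing a prescribed isotropic precoder up to column phases would require the coefficient $K(K-1)$.
- **A sharp threshold** is obtained for large square Rayleigh channels with subexponentially vanishing loss (Proposition 3). Its converse also covers non-unitary precoders.
- **An iterative algorithm** with shared randomness approaches this threshold in polynomial time (Propositions 1 and 3). A direct search of a codebook at that rate would examine $e^{\Theta(K^2)}$ precoders.

The starting point is a probabilistic reading of [4]. If one stage of that iteration uses a uniformly random rotation, the new gain $R_{k,k}^2$ is uniform between the squared singular values of a $2\times2$ block. After weighting by $R_{k,k}^{-2}$, its logarithm is uniform, and the mean of that logarithm is the geometric-mean update of [4]. A product of such weights acts on all stages at once, and its average is $e^{-J}$.

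That average is Harish-Chandra's function $\Xi$, and the identity behind it is classical [10]–[12]. Passing to logarithms of interlacing eigenvalues is also the idea of the Ginzburg–Weinstein map in [13]. Our sampling step uses the Poisson functional representation [14], applied in blocks as in [15]. The contributions here are the feedback theorems and the design and analysis of the algorithm.

*Notations:* Bold symbols are vectors and matrices, and $^{\mathrm H}$ is the conjugate transpose. Logarithms are natural, $\log^+=\max(\log,0)$, and message lengths are in nats. The constants $c,C,C_1$ and those in $O(\cdot)$ are absolute. The compression of a matrix to a subspace is its restriction as a quadratic form, written in an orthonormal basis.

## II. Proposed Limited-Feedback Geometric Mean Decomposition Algorithm

Let $K\ge2$ and let $\mathbf G$ be a $K\times K$ positive definite matrix. For a zero-forcing receiver, $\mathbf G=\mathbf H^{\mathrm H}\mathbf H$. For an MMSE receiver, $\mathbf G=\mathbf I+\mathrm{snr}\,\mathbf H^{\mathrm H}\mathbf H$. Given a unitary precoder $\mathbf S$, write $\mathbf S^{\mathrm H}\mathbf G\mathbf S=\mathbf R^{\mathrm H}\mathbf R$, with $\mathbf R$ upper triangular and having positive diagonal, and put
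$$d_k=\log R_{k,k}^2-\tfrac1K\log\det\mathbf G .$$
The $d_k$ sum to zero. The *loss* of $\mathbf S$ is $-\min_k d_k$, and it vanishes exactly for a GMD. In the MMSE case, equal-rate streams achieve the sum rate $\log\det\mathbf G$ minus $K$ times the loss.

Let $\mathbf x$ contain the logarithms of the eigenvalues of $\mathbf G$, shifted to have sum zero, and let $T=\max_i x_i-\min_i x_i$. Define
$$\ell(t)=\log\frac{\sinh(t/2)}{t/2},\qquad J(\mathbf x)=\sum_{i<j}\ell(x_i-x_j).\tag{1}$$
Each term of $J$ is the logarithm of the ratio between the logarithmic and geometric means of two eigenvalues.

The algorithm has an accuracy $0<\varepsilon\le1$ and an integer block size $1\le b\le K$. Only the receiver knows $\mathbf G$. The two ends share random numbers that are independent of $\mathbf G$.

**Initialization:** The receiver sends $\kappa=\lceil e^T\rceil$. Both ends set $N=10K\kappa$.

**Iteration:** For $m=K,\ldots,2$, stage $m$ produces column $m$ of $\mathbf S$. Both ends hold a common orthonormal basis of the complement of the columns already chosen. Let $\mathbf G_m$ be the compression of $\mathbf G$ to this space, scaled to determinant one, with log-eigenvalues $\mathbf x^{(m)}$. By interlacing, its condition number is at most $\kappa$.

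If $\mathbf G_m=\mathbf I$, the receiver signals that the current basis completes $\mathbf S$. Otherwise it computes the covariance matrix $\mathbf C$ designed in Section III, and
$$\mathbf A=(\mathbf G_m^{-1}-\mathbf I)/\|\mathbf G_m^{-1}-\mathbf I\|,$$
where the norm is spectral. It then repeats the following trial with fresh randomness until one is accepted.

1. *Sampling.* Generate $\mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf C)$ in $n=\lceil m/b\rceil$ blocks of at most $b$ coordinates. The reference law for a block is $\frac12\mathcal{CN}(\mathbf 0,\mathbf I)+\frac12\mathcal{CN}(\mathbf 0,4K\mathbf I)$. Let $f_r$ be the density, relative to this law, of block $r$ given the earlier blocks. Take shared independent reference vectors $\boldsymbol\zeta_1,\boldsymbol\zeta_2,\ldots$ and unit-rate Poisson arrival times $t_1<t_2<\cdots$. Set block $r$ equal to $\boldsymbol\zeta_{i_r}$, where $i_r=\arg\min_i t_i/f_r(\boldsymbol\zeta_i)$.

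2. *Correction.* Put $\mathbf v_0=\mathbf z/\|\mathbf z\|$. Look for a vector $\mathbf u$, equal to a coordinate vector or $\sqrt{-1}$ times one, and a real $\tau$ with
$$|\tau|\le2N^{-4},\qquad(\mathbf v_0+\tau\mathbf u)^{\mathrm H}\mathbf A(\mathbf v_0+\tau\mathbf u)=0.\tag{2}$$
If none exists, reject. Otherwise round $\tau$ to the nearest multiple of $\varepsilon N^{-4}$, and normalize $\mathbf v_0+\tau\mathbf u$ to obtain $\mathbf v$.

3. *Test.* Let $\mathbf y$ contain the log-eigenvalues of the compression of $\mathbf G_m$ to $\mathbf v^\perp$. Accept if
$$\sum_{r=1}^n\log i_r+J(\mathbf y)\le J(\mathbf x^{(m)})+2n+C_1\log N,\tag{3}$$
where $C_1$ is a sufficiently large absolute constant.

The receiver sends the number of the accepted trial, its indices $i_r$, the choice of $\mathbf u$, and the rounded $\tau$. The transmitter reconstructs $\mathbf v$, which becomes column $m$. The direction remaining after stage 2 is column 1.

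## III. Design of the Covariance $\mathbf C$

The covariance must produce the correct gain on average. In addition, the cost of describing a sample must be paid for by the decrease in $J$.

The product formula for $\sinh$, together with $\log(1+t^2/a^2)=2\int_0^\infty(1-\cos\omega t)e^{-a\omega}\,d\omega/\omega$, gives
$$\ell(t)=2\int_0^\infty\frac{1-\cos\omega t}{\omega(e^{2\pi\omega}-1)}\,d\omega.\tag{4}$$
Hence $\ell''$ has Fourier transform $(\pi\omega/\sinh\pi\omega)e^{-\pi|\omega|}$. It is therefore the convolution of a logistic density and a Cauchy density. Since $\ell'(-\infty)=-1/2$,
$$\ell'(t)+\frac12=\int_{\mathbb R}\frac{e^t}{e^t+e^u}\,\frac{du}{u^2+\pi^2}.\tag{5}$$
In particular, $\ell'$ is increasing and $|\ell'|\le1/2$.

Consider one stage, and write $\mathbf G,\mathbf x,T$ for its matrix, log-eigenvalues and spread. Thus $\sum_i x_i=0$. Put $\lambda_i=e^{x_i}$, and let $y_1^*,\ldots,y_{m-1}^*$ be the zeros of the derivative of $\prod_i(t-x_i)$. They interlace $\mathbf x$ and also sum to zero. We give $\mathbf C$ the eigenvectors of $\mathbf G$ and the eigenvalues
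$$c_i=\exp\Big(\frac{x_i}2-\sum_{j=1}^m\ell(x_i-x_j)+\sum_{j=1}^{m-1}\ell(x_i-y_j^*)\Big).\tag{6}$$

**Lemma 1.** *We have $\operatorname{tr}\mathbf C=\operatorname{tr}(\mathbf C\mathbf G^{-1})=m$ and $e^{-T}\le c_i\le m$. There is also a matrix $\mathbf 0\prec\mathbf B\preceq e^T\mathbf I$, with the eigenvectors of $\mathbf G$ and with $\operatorname{tr}(\mathbf B\mathbf C)=m$, that has the following property. For every unit vector $\mathbf v$, the log-eigenvalues $\mathbf y$ of the compression of $\mathbf G$ to $\mathbf v^\perp$ satisfy*
$$-\log\det\mathbf C+J(\mathbf y)\le J(\mathbf x)+\frac T2+m\log(\mathbf v^{\mathrm H}\mathbf B\mathbf v)-\frac m2\log(\mathbf v^{\mathrm H}\mathbf G^{-1}\mathbf v).\tag{7}$$

*Proof.* For distinct $x_i$, the definition of $\mathbf y^*$ gives $\prod_j(x_i-y_j^*)=\frac1m\prod_{j\ne i}(x_i-x_j)$. Using $e^a-e^{a'}=(a-a')e^{(a+a')/2+\ell(a-a')}$, we find
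$$\frac{\prod_j(\lambda_i-e^{y_j^*})}{\prod_{j\ne i}(\lambda_i-\lambda_j)}=\frac{c_i}m .$$
Partial fractions then give
$$g(s):=\frac{\prod_j(s+e^{y_j^*})}{\prod_i(s+\lambda_i)}=\frac1m\sum_i\frac{c_i}{s+\lambda_i}.\tag{8}$$
By continuity, (8) also holds for repeated $x_i$. Letting $s\to\infty$ and setting $s=0$ prove the two trace identities, and hence $c_i\le m$.

For any $\mathbf y$ interlacing $\mathbf x$, put
$$h(t)=\sum_i\ell(t-x_i)-\sum_j\ell(t-y_j),\qquad F(\mathbf y)=\sum_{i,j}\ell(x_i-y_j).$$
Fix $i$ and pair the $y_j$ with neighbouring $x_l$, $l\ne i$. The resulting intervals have disjoint interiors and total length at most $T$, so $|h(x_i)|\le T/2$. For $\mathbf y=\mathbf y^*$, this gives $c_i\ge e^{-T}$.

The derivative $h'(t)$ is an alternating sum of an odd number of monotonically ordered terms in $[-\frac12,\frac12]$. Thus $|h'|\le\frac12$. Pairing once more,
$$2\big(J(\mathbf x)+J(\mathbf y)-F(\mathbf y)\big)=\sum_ih(x_i)-\sum_jh(y_j)\le T.$$
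By (6), $-\log\det\mathbf C=2J(\mathbf x)-F(\mathbf y^*)$. Therefore
$$-\log\det\mathbf C+J(\mathbf y)\le J(\mathbf x)+T/2+F(\mathbf y)-F(\mathbf y^*).\tag{9}$$

Let $\mu$ be the law of $s=\lambda_ie^u$, where $i$ is uniform and $u$ is independent with density $1/(u^2+\pi^2)$. Integrate (5), with argument $t-x_i$, from $t=y_j^*$ to $t=y_j$. Summing over $i$ and $j$ gives
$$F(\mathbf y)-F(\mathbf y^*)=m\int\log\prod_j\frac{s+e^{y_j}}{s+e^{y_j^*}}\,d\mu(s)-\frac m2\sum_jy_j.$$
By Cramer's rule, the product equals $\mathbf v^{\mathrm H}(\mathbf G+s\mathbf I)^{-1}\mathbf v/g(s)$, and $\sum_jy_j=\log(\mathbf v^{\mathrm H}\mathbf G^{-1}\mathbf v)$. Jensen's inequality and (9) now prove (7) with
$$\mathbf B=\int\frac{(\mathbf G+s\mathbf I)^{-1}}{g(s)}\,d\mu(s).$$
By (8), $\operatorname{tr}(\mathbf B\mathbf C)=m$. Also $g(s)\ge1/(s+\lambda_{\max})$, so $\mathbf B\preceq e^T\mathbf I$. ∎

We also need a standard fact about log-concave laws. By [16, Thm. 5.14], a log-concave density on $\mathbb R^p$ with mean zero and identity covariance is at most $2^{8p}p^{p/2}$ everywhere. It is at least $2^{-8p}$ on the ball of radius $1/9$. An affine change of variables gives the following two bounds.

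**Lemma 2.** *Let $\boldsymbol\xi$ be log-concave, with support of dimension at most $p$.*

*(a) If each coordinate has standard deviation at most $\sigma$, then for $0<r\le1/9$,*
$$\Pr\{\|\boldsymbol\xi-\mathbb E\boldsymbol\xi\|_\infty\le r\sigma\}\ge(cr/\sqrt p)^p.$$

*(b) If its covariance is $\sigma^2$ times the identity on a $p$-dimensional subspace, then for $r>0$,*
$$\Pr\{\|\boldsymbol\xi-\mathbb E\boldsymbol\xi\|\le r\sigma\}\le(Cr)^p.$$

We count operations in exact arithmetic, with unit cost for elementary functions, rounding and random draws, and polynomial cost for an eigendecomposition.

**Proposition 1.** *For every positive definite $\mathbf G$, every $0<\varepsilon\le1$ and every $1\le b\le K$, the algorithm terminates almost surely, and its output satisfies $|d_k|\le\varepsilon$ for all $k$. It uses $(K\kappa)^{O(b)}$ expected operations, and its expected feedback is at most*
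$$\Big(1+\frac1b\Big)J(\mathbf x)+(K-1)\log\frac1\varepsilon+O\Big(\frac{K^2\log 2b}{b}+K\log(K\kappa)\Big).\tag{10}$$
*If the at most $K-1$ real numbers $\tau$ are sent unrounded, the output is an exact GMD, and the remaining feedback obeys (10) without its second term.*

*Proof.* **Accuracy.** Rounding leaves the quadratic form in (2) at most $\frac32\varepsilon N^{-4}$ in absolute value. Since $\|\mathbf G_m^{-1}-\mathbf I\|\le\kappa$,
$$|e_m|\le\varepsilon N^{-3},\qquad\text{where } e_m:=-\log(\mathbf v^{\mathrm H}\mathbf G_m^{-1}\mathbf v).\tag{11}$$
Let $a_m$ be the mean log-eigenvalue of the unscaled compression at stage $m$. Then
$$\log R_{m,m}^2=a_m+e_m,\qquad a_{m-1}=a_m-\frac{e_m}{m-1},\qquad\log R_{1,1}^2=a_1.$$
Hence $|d_k|\le\sum_m|e_m|\le\varepsilon$. Without rounding, every $e_m$ is zero.

**Sampling.** Condition on the earlier blocks. The points $(t_i/f_r(\boldsymbol\zeta_i),\boldsymbol\zeta_i)$ form a Poisson process whose intensity is Lebesgue measure times the desired conditional law. So the selected block $\mathbf z_r$ has that law, and the minimum $t_*$ is an independent unit exponential variable. Given $t_*$ and $\mathbf z_r$, the number of earlier arrivals has mean at most $t_*f_r(\mathbf z_r)$. It follows that
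$$\mathbb E[i_r/f_r(\mathbf z_r)]\le1+\mathbb E[1/f_r(\mathbf z_r)]=2.$$
Successive conditioning gives $\mathbb E\prod_r(i_r/f_r(\mathbf z_r))\le2^n$.

The reference density is at least half the standard Gaussian density. Therefore
$$\prod_rf_r(\mathbf z_r)\le2^n(\det\mathbf C)^{-1}\exp\big(\|\mathbf z\|^2-\mathbf z^{\mathrm H}\mathbf C^{-1}\mathbf z\big).$$
By Markov's inequality, outside an event of probability at most $\alpha$,
$$\sum_r\log i_r\le2n-\log\det\mathbf C+\|\mathbf z\|^2-\mathbf z^{\mathrm H}\mathbf C^{-1}\mathbf z+\log(1/\alpha).\tag{12}$$

**Acceptance.** In the eigenbasis of $\mathbf G_m$, write $|z_i|^2=c_iE_i$. The $E_i$ are independent unit exponential variables. Consider
$$\frac{\mathbf z^{\mathrm H}\mathbf C^{-1}\mathbf z}m,\quad\frac{\|\mathbf z\|^2}m,\quad\frac{\mathbf z^{\mathrm H}\mathbf B\mathbf z}m,\quad\frac{\|\mathbf A\mathbf z\|^2}{\operatorname{tr}(\mathbf A^2\mathbf C)},\quad1+\frac{\mathbf z^{\mathrm H}\mathbf A\mathbf z}m.$$
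These five variables are affine in the $E_i$, so they are jointly log-concave. By Lemma 1, each has mean one. In each, the absolute values of the coefficients of the $E_i$ sum to at most one, so the variance is at most one.

Put $\theta=N^{-5}$. By Lemma 2(a), all five variables lie within $\theta$ of one with probability at least $cN^{-25}$. Take $\alpha$ to be half this bound. Then this event and (12) hold together with probability at least $\alpha$. We show that the trial is accepted in that case.

We have $|\mathbf v_0^{\mathrm H}\mathbf A\mathbf v_0|\le2\theta$. Since $\operatorname{tr}(\mathbf A^2\mathbf C)\ge1/\kappa$, we also have $\|\mathbf A\mathbf v_0\|^2\ge1/(2m\kappa)$. Thus some admissible $\mathbf u$ satisfies
$$|\operatorname{Re}\mathbf u^{\mathrm H}\mathbf A\mathbf v_0|\ge1/(2m\sqrt\kappa)\ge1/N.$$
At $\tau=\pm2N^{-4}$, the linear term of the quadratic in (2) has magnitude at least $4\theta$. The other two terms have total magnitude less than $3\theta$. The quadratic therefore changes sign, and the correction succeeds.

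Whichever solution is used, $\|\mathbf v-\mathbf v_0\|\le6N^{-4}$ after rounding. Hence
$$\mathbf v^{\mathrm H}\mathbf B\mathbf v\le1+3\theta+12\kappa N^{-4}\le1+1/m.$$
By (7) and (11),
$$-\log\det\mathbf C+J(\mathbf y)\le J(\mathbf x^{(m)})+\tfrac12\log\kappa+2.$$
Finally, $\|\mathbf z\|^2-\mathbf z^{\mathrm H}\mathbf C^{-1}\mathbf z\le2m\theta\le1$. Substitution in (12) proves (3). Each stage thus takes $O(N^{25})$ trials on average.

**Feedback.** The function $J$ is invariant under a common shift of its arguments, so (3) telescopes over the stages. The total number of blocks is $O(K^2/b)$. The accepted indices therefore satisfy
$$\sum\log i_r\le J(\mathbf x)+O(K^2/b+K\log N).$$
The Elias delta code represents an integer $i$ with $\log i+2\log(1+\log i)+O(1)$ nats. This is at most $(1+1/b)\log i+O(\log2b)$. Each rounded $\tau$ has $O(1/\varepsilon)$ possible values. The trial numbers, the vectors $\mathbf u$, the stopping flags and $\kappa$ cost $O(K\log N)$ in expectation. This proves (10).

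**Operations.** The conditional covariance of a block lies between $\kappa^{-1}\mathbf I$ and $K\mathbf I$. Let $\mathbf m_r$ be its conditional mean. Comparison with the wider reference Gaussian gives
$$f_r\le\bar f_r:=2(4K\kappa)^b\exp\big(\|\mathbf m_r\|^2/2K\big).$$
Jensen's inequality gives $\mathbb E e^{\|\mathbf m_r\|^2/2K}\le\mathbb E e^{\|\mathbf z_r\|^2/2K}\le2^b$, so $\mathbb E\bar f_r\le2N^b$. The search can stop once $t_i/\bar f_r$ exceeds the running minimum. This takes at most $\bar f_r+2$ candidates on average. All other work in a trial is polynomial in $K$, and Wald's identity completes the proof. ∎

## IV. Minimum Feedback for a Prescribed Loss

Call a channel *isotropic* if, given its eigenvalues, $\mathbf G$ has Haar-distributed eigenvectors. For fixed eigenvalues and a Haar unitary $\mathbf S$, define
$$B(\mathbf x,\varepsilon)=-\log\Pr\{\min_kd_k\ge-\varepsilon\}.$$

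This quantity is the minimum feedback. On an isotropic channel, each fixed precoder succeeds with probability $e^{-B}$. Any codebook of $M$ precoders therefore succeeds with probability at most $Me^{-B}$, even if it is designed with knowledge of the eigenvalues. Conversely, $M$ independent Haar precoders all fail with probability at most $\exp(-Me^{-B})$. Thus the smallest codebook with outage probability at most $\delta\in(0,1)$ has size
$$(1-\delta)e^B\le M\le\lceil e^B\log(1/\delta)\rceil.\tag{13}$$

Variable-length messages and shared randomness do not help. There are at most $2e^u$ messages of length at most $u$. Integrating the resulting tail bound shows that a scheme that always succeeds has mean length at least $B-2$.

To evaluate $B$, let $\rho_k=(K+1)/2-k$ and $\Delta(\mathbf a)=\prod_{i<j}(a_i-a_j)$. Let $\mathbf Y$ be the diagonal of $\mathbf W^{\mathrm H}\operatorname{diag}(\mathbf x)\mathbf W$, where $\mathbf W$ is Haar unitary. Harish-Chandra's formula [11] states that
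$$I(\mathbf a):=\mathbb Ee^{\langle\mathbf a,\mathbf Y\rangle}=\Big(\prod_{j=1}^{K-1}j!\Big)\frac{\det[e^{a_ix_j}]}{\Delta(\mathbf a)\Delta(\mathbf x)}.\tag{14}$$
Coinciding arguments are handled by continuity. Define
$$\Phi(\mathbf x,\varepsilon)=J(\mathbf x)-\min_{\rho_K\le t\le\rho_1}\Big[\log I\big((\max\{\rho_k,t\})_k\big)+\varepsilon\sum_k(t-\rho_k)^+\Big].\tag{15}$$
The parameter $t$ is a water level for the exponents $\rho_k$.

**Proposition 2.** *For every $\mathbf x$ and every $\varepsilon>0$,*
$$\Phi(\mathbf x,\varepsilon)\le B(\mathbf x,\varepsilon)\le\Phi(\mathbf x,\varepsilon)+(K-1)\log^+\frac T{\min\{\varepsilon,1\}}+O(K\log K).\tag{16}$$
*If $\varepsilon\le1/K$, then*
$$B(\mathbf x,\varepsilon)=J(\mathbf x)+(K-1)\log^+(T/\varepsilon)+O(K\log K).\tag{17}$$
*Formula (17) also holds if success is defined by $\max_k|d_k|\le\varepsilon$.*

*Proof.* The case $\mathbf x=\mathbf 0$ is immediate, so assume $T>0$.

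**The law of the gains.** With $\lambda_j=e^{x_j}$, the Gelfand–Naimark formula [10] reads
$$\mathbb Ee^{\langle\mathbf s,\mathbf d\rangle}=\Big(\prod_{j=1}^{K-1}j!\Big)\frac{\det[\lambda_j^{s_i+K-i}]}{\Delta(\mathbf s+\boldsymbol\rho)\Delta(\boldsymbol\lambda)}.$$
Since $\sum_j x_j=0$, we have $\Delta(\boldsymbol\lambda)=e^J\Delta(\mathbf x)$. Comparison with (14) gives
$$\psi(\mathbf s):=\log\mathbb Ee^{\langle\mathbf s,\mathbf d\rangle}=-J+\log I(\mathbf s+\boldsymbol\rho).\tag{18}$$
Thus the law of $\mathbf d$ is the law of $\mathbf Y$ multiplied by $e^{-J+\langle\boldsymbol\rho,\mathbf y\rangle}$.

For distinct $x_i$, the eigenvalues of the leading principal submatrices of $\mathbf W^{\mathrm H}\operatorname{diag}(\mathbf x)\mathbf W$ are uniform on the convex polytope of interlacing arrays [17]. The vector $\mathbf Y$ is an affine image of this array. It is therefore log-concave, and weak limits extend this to all $\mathbf x$. Every exponential tilt of the law of $\mathbf d$ is consequently log-concave as well. Its coordinates lie in an interval of length $T$.

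**Water-filling.** We claim that
$$\Phi(\mathbf x,\varepsilon)=\max_{\mathbf s\ge\mathbf 0}\Big[-\psi(\mathbf s)-\varepsilon\sum_ks_k\Big].\tag{19}$$
The function $\log I$ is convex and symmetric, hence Schur-convex. Among vectors $\mathbf a\ge\boldsymbol\rho$ with a given sum, the vector $(\max\{\rho_k,t\})_k$ with that sum is majorized by all others. Indeed, its sums of largest entries agree with those of $\boldsymbol\rho$ until the water level is reached and are linear afterwards. The corresponding sums for any competitor are concave and at least those of $\boldsymbol\rho$.

For $t\ge\rho_1$, the vector is constant and $I=1$, so raising $t$ further gives no improvement. This proves (19) and provides a maximizer with $\sum_k s_k\le K^2/2$. It follows that $\Phi$ is nonincreasing and $K^2/2$-Lipschitz in $\varepsilon$. Since $\mathbb E\mathbf Y=\mathbf 0$, we have $I\ge1$, and hence $\Phi(\mathbf x,0)=J$.

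The Chernoff bound and (19) give the left inequality in (16).

**Achievability.** Put $\beta=\min\{\varepsilon,K^{-2},T/9\}$ and $\varepsilon'=\varepsilon-\beta$. Let $\mathbf s$ be the above maximizer for $\varepsilon'$. Let $Q$ be the law of $\mathbf d$ tilted by $e^{\langle\mathbf s,\mathbf d\rangle}$, with mean $\bar{\mathbf d}=\nabla\psi(\mathbf s)$. Optimality implies $\bar d_k\ge-\varepsilon'$, with equality whenever $s_k>0$.

On the event $\mathcal E=\{\|\mathbf d-\bar{\mathbf d}\|_\infty\le\beta\}$, the loss is at most $\varepsilon$, and
$$\langle\mathbf s,\mathbf d\rangle\le-\varepsilon'\sum_ks_k+\tfrac12.$$
Changing measure, and then using the Lipschitz bound and Lemma 2(a), we obtain
$$e^{-B}\ge e^{-\Phi(\mathbf x,\varepsilon')-1/2}Q(\mathcal E)\ge e^{-\Phi(\mathbf x,\varepsilon)-1}\Big(\frac{c\beta}{T\sqrt K}\Big)^{K-1}.$$
This proves the right inequality in (16). Since $\Phi\le J$, it also proves the upper bound in (17).

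**Converse for small loss.** If $\sum_ky_k=0$ and all $y_k\ge-\varepsilon$, then $\|\mathbf y\|\le K\varepsilon$ and $\langle\boldsymbol\rho,\mathbf y\rangle\le\varepsilon K^2/2$. Thus
$$e^{-B}\le e^{-J+\varepsilon K^2/2}\Pr\{\|\mathbf Y\|\le K\varepsilon\}.$$
The vector $\mathbf Y$ is exchangeable, and $\mathbb EY_1^2=\|\mathbf x\|^2/(K(K+1))$. Its covariance on the sum-zero hyperplane is therefore $\|\mathbf x\|^2/(K^2-1)$ times the identity. Since $\|\mathbf x\|^2\ge T^2/2$, Lemma 2(b) bounds the last probability by $\min\{1,(CK^2\varepsilon/T)^{K-1}\}$. For $\varepsilon\le1/K$, this proves (17).

Finally, a loss of at most $\varepsilon/K$ implies $\max_k|d_k|\le\varepsilon$, which in turn implies a loss of at most $\varepsilon$. The two-sided statement follows. ∎

For a fixed nonconstant spectrum and fixed outage probability, the best loss with $M$ codewords is thus of order $M^{-1/(K-1)}$. The coefficient of $\log(1/\varepsilon)$ in (10) is optimal.

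## V. Results for Rayleigh Fading Channels

Let $\mathbf H$ be $K\times K$ with independent $\mathcal{CN}(0,1)$ entries, and let $\mathbf G=\mathbf H^{\mathrm H}\mathbf H$. Define
$$\gamma_*=\int_0^\infty\Big(1-\frac{\tanh\pi\omega}{\pi\omega(1+\omega^2)}\Big)\frac{d\omega}{\omega(e^{2\pi\omega}-1)}.\tag{20}$$
Numerical quadrature gives $\gamma_*\approx0.1447$ nat, or $0.209$ bit.

**Proposition 3.** *Suppose that $\varepsilon_K\to0$ and $\log(1/\varepsilon_K)=o(K)$. Allow $\gamma K^2$ nats of feedback, and require a loss of at most $\varepsilon_K$.*

*(a) If $\gamma<\gamma_*$, the success probability of every scheme tends to zero. This remains true for arbitrary precoders with $\operatorname{tr}(\mathbf S^{\mathrm H}\mathbf S)\le K$.*

*(b) If $\gamma>\gamma_*$, a Haar codebook succeeds with probability tending to one. So does the algorithm of Section II, with a fixed $b$ depending on $\gamma$ and with polynomially many operations.*

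*Proof.* We use standard facts on complex Wishart matrices [18]. The empirical spectrum of $\mathbf G/K$ converges in probability to the Marchenko–Pastur law $\nu$, for which
$$\int\lambda^s\,d\nu=\frac{\Gamma(2s+1)}{\Gamma(s+1)\Gamma(s+2)}.$$
With probability tending to one, $\lambda_{\max}(\mathbf G)\le5K$ and $\kappa\le K^3$. Moreover, $\det\mathbf G$ is a product of independent Gamma variables with shapes $1,\ldots,K$. Hence $K^{-1}\log\det(\mathbf G/K)\to-1=\int\log\lambda\,d\nu$.

These facts give convergence of the empirical law of the log-eigenvalues, together with its first absolute moment. Since $\ell$ is Lipschitz,
$$\frac J{K^2}\longrightarrow\frac12\iint\ell(\log\lambda-\log\lambda')\,d\nu(\lambda)\,d\nu(\lambda')\tag{21}$$
in probability. The identity $|\Gamma(1+\sqrt{-1}\,\omega)|^2=\pi\omega/\sinh\pi\omega$ gives
$$\Big|\int\lambda^{\sqrt{-1}\,\omega}\,d\nu\Big|^2=\frac{\tanh\pi\omega}{\pi\omega(1+\omega^2)}.$$
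Substitution in (4) identifies the limit in (21) as $\gamma_*$.

For (a), factor a nonsingular precoder as a unitary matrix times an upper triangular matrix. Let $p_k$ be the squared moduli of the diagonal entries of the triangular factor, so that $\sum_k p_k\le K$. Success requires $d_k+\log p_k\ge-\varepsilon$ for every $k$, where $\mathbf d$ belongs to the unitary factor.

For $\varepsilon\le1/3$, take $t=K/\sqrt{12\varepsilon}$ and $s_k=t-\rho_k>0$. By (18), $\psi(\mathbf s)=-J$. Gibbs' inequality gives
$$\sum_ks_k\log p_k\le\sum_ks_k\log(s_k/t)\le\|\boldsymbol\rho\|^2/t\le K^3/(12t).$$
Given the eigenvalues, the Chernoff bound shows that a fixed precoder succeeds with probability at most
$$\exp\big(-J+\varepsilon Kt+K^3/(12t)\big)=\exp\big(-J+K^2\sqrt{\varepsilon/3}\big).$$
A union bound and (21) prove (a).

For (b), Proposition 2 gives $B\le J+o(K^2)$ with probability tending to one, which proves the claim for Haar codebooks. For the algorithm, choose $b$ so large that $\gamma_*/b+O(\log(2b)/b)<\gamma-\gamma_*$. The bound (10) holds surely for all parts of the message except the trial numbers. On $\{\kappa\le K^3\}$, those have expected total length $O(K\log K)$, and the expected operation count is $K^{O(b)}$. Markov's inequality completes the proof. ∎

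The converse also limits hardware. A precoder built from a permutation and $r$ plane rotations, each specified by $w$ bits, takes at most $K!\,2^{rw}$ values. Vanishing loss on these channels therefore requires $rw\ge(\gamma_*/\log2-o(1))K^2$. This applies in particular to finite-wordlength versions of [4] initialized by QR or ordered QR.

## VI. Conclusion

For $K$ streams on $K$ antennas over an isotropic channel, the feedback needed for an accurate unitary GMD is, up to $O(K\log K)$, a sum of two terms. One is the spectral quantity $J$, and the other pays for the precision of only $K-1$ real parameters. A water-filling formula covers larger losses. On large square Rayleigh channels, the threshold is about $0.209$ bit per coefficient, and it can be approached in polynomial time.

The algorithm is a complexity result: it assumes exact arithmetic and shared randomness, and its polynomial exponents are large. We have not given an efficient algorithm for the rest of the tradeoff (15), or treated the joint selection of a transmit subspace when there are more antennas than streams.

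## References

[1] Y. Jiang, J. Li, and W. W. Hager, "Joint transceiver design for MIMO communications using geometric mean decomposition," *IEEE Trans. Signal Process.*, vol. 53, no. 10, 2005.

[2] J.-K. Zhang, A. Kavčić, and K. M. Wong, "Equal-diagonal QR decomposition and its application to precoder design for successive-cancellation detection," *IEEE Trans. Inf. Theory*, vol. 51, no. 1, 2005.

[3] Y. Jiang, J. Li, and W. W. Hager, "Uniform channel decomposition for MIMO communications," *IEEE Trans. Signal Process.*, vol. 53, no. 11, 2005.

[4] C.-E. Chen and C.-H. Yang, "An iterative geometric mean decomposition algorithm for MIMO communications systems," arXiv:1311.0433, 2013.

[5] D. J. Love and R. W. Heath, Jr., "Limited feedback unitary precoding for spatial multiplexing systems," *IEEE Trans. Inf. Theory*, vol. 51, no. 8, 2005.

[6] W. Dai, Y. Liu, and B. Rider, "Quantization bounds on Grassmann manifolds and applications to MIMO communications," arXiv:cs/0603039, 2006.

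[7] M. B. Shenouda and T. N. Davidson, "A design framework for limited feedback MIMO systems with zero-forcing DFE," *IEEE J. Sel. Areas Commun.*, vol. 26, no. 8, 2008.

[8] H.-C. Chen and Y.-P. Lin, "Feedback of differential precoder for geometrical mean decomposition systems," conference paper, National Chiao Tung University.

[9] C.-C. Weng, C.-Y. Chen, and P. P. Vaidyanathan, "MIMO transceivers with decision feedback and bit loading: Theory and optimization," *IEEE Trans. Signal Process.*, vol. 58, no. 3, 2010.

[10] I. M. Gelfand and M. A. Naimark, *Unitäre Darstellungen der klassischen Gruppen*. Akademie-Verlag, 1957.

[11] Harish-Chandra, "Differential operators on a semisimple Lie algebra," *Amer. J. Math.*, vol. 79, 1957.

[12] J. J. Duistermaat, "On the similarity between the Iwasawa projection and the diagonal part," *Mém. Soc. Math. France*, no. 15, 1984.

[13] A. Alekseev and E. Meinrenken, "Ginzburg–Weinstein via Gelfand–Zeitlin," *J. Differential Geom.*, vol. 76, 2007.

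[14] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[15] M. Havasi, R. Peharz, and J. M. Hernández-Lobato, "Minimal random code learning: Getting bits back from compressed model parameters," in *Proc. ICLR*, 2019.

[16] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, no. 3, 2007.

[17] Yu. Baryshnikov, "GUEs and queues," *Probab. Theory Related Fields*, vol. 119, 2001.

[18] A. M. Tulino and S. Verdú, *Random Matrix Theory and Wireless Communications*. Now Publishers, 2004.
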